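\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\def\tp{\mathrm{T}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\ob{\overline{\beta}}

\begin{document}

\title{Accumulated Tracking Error: A Short Proof of Robust Convergence of Iterative Learning Control\\under a Uniform Contraction Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Meng and Zhang proposed a single condition for both signal boundedness and robust tracking in iterative learning control (ILC) of nonsquare, finite-horizon, linear discrete-time systems with bounded nonrepetitive uncertainties. Their proof transforms the plant into a square one and then analyzes two iteration dynamics with the help of earlier results. We obtain both conclusions from one elementary induction on the accumulated tracking error, assuming that the output-side learning matrices are uniformly contractive. The argument also gives explicit constants and a geometric rate. Meng and Zhang introduce their linear matrix inequality (LMI) to guarantee this contraction, but the arXiv version omits a multiplier, and a scalar example shows that the theorem is false as printed. We prove all of its conclusions with the multiplier restored, and also under the printed LMI when its scalar parameter is at most one or the feedthrough uncertainty is below an explicit threshold. Their theorem for relative degree one follows with unchanged hypotheses.
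\end{abstract}

\section{Introduction}\label{sec1}

Iterative learning control (ILC) improves the execution of a finite-duration task by correcting the input with errors recorded in earlier trials \cite{akm:84,bta:06}. In practice, the plant, the disturbances, the reference and the initial state all change between trials. Two questions then arise. Do the signals stay bounded as learning continues? Is the eventual tracking error small when these changes are small?

Two styles of analysis are traditional. The indirect one compares the current input with an input that produces the reference, whose existence is usually assumed (see, e.g., \cite{hfpm:92}). The direct one propagates the tracking error from one trial to the next (see, e.g., \cite{kz:93}). For a feedthrough matrix $D$ and a learning gain $\Xi$, they call for stability of $I-\Xi D$ and of $I-D\Xi$, respectively. If $D$ is not square, the larger of these two matrices has the eigenvalue one, so the requirements are incompatible. This is an obstacle for the analysis of nonrepetitive plants by Meng and Moore \cite{mm:171,mm:172}, which uses the input dynamics for boundedness and the error dynamics for tracking.

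Meng and Zhang \cite{mz:19} address the obstacle with a system equivalence transformation (SET). The proof of their main result, \cite[Theorem 2]{mz:19}, constructs a block change of input coordinates and its inverse, reduces the plant to a square one, and applies a further similarity. It then obtains boundedness from one lemma and one proof of \cite{mm:171}. Finally, it subtracts consecutive trials and obtains tracking from a second lemma and a second proof of \cite{mm:171}. Their later paper \cite{mz:22} reaches a unified condition through Cauchy sequences, but for continuous-time plants with iteration-independent transfer matrices.

In this paper, one induction replaces all of these steps. Every input correction lies in the range of $\Xi$, and some such correction of the initial input makes the nominal plant track exactly. The deviation from that input is therefore $\Xi z_l$, where $z_l$ is a shifted sum of past errors, and the tracking error is $z_{l+1}-z_l$. Hence one bound on $z_l$ answers both questions. Theorem~\ref{thm1} proves such a bound when the uncertainties are bounded and the nominal and perturbed matrices $I-D\Xi$ have spectral norm at most $q<1$.

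One correction to the statement is unavoidable. The proof in \cite{mz:19} uses its linear matrix inequality (LMI) only to obtain this contraction, but the LMI printed in the arXiv version does not imply it, and Example~1 refutes the theorem read literally. Theorem~\ref{thm2} proves the complete conclusion under any condition that ensures the contraction for all admissible uncertainties, including the LMI with its missing multiplier restored. It also covers the printed LMI when its scalar parameter is at most one or the feedthrough uncertainty is small enough. Our comments concern only the arXiv version of \cite{mz:19}.

The ingredients have precedents. Up to an iteration-independent shift, $z_l$ is the variable that \cite[Eq.~(22)]{mz:19} reaches after its transformations and uses for boundedness alone. Comparison with a desired input is the indirect method, and Alt{\i}n et al.\ \cite{awob:17} compare iteration-varying systems with a nominal one under a contraction hypothesis on the input update. Range-space coordinates remove the marginal input modes of a repetitive plant in \cite{lk:26}. Our pair of recursions is a two-dimensional system in the spirit of \cite{kz:93}, and our exponential weight in time is a discrete form of the $\lambda$-norm of \cite{akm:84}. The contribution is a combination of these ideas that needs neither the transformation nor the second dynamics. No proof below relies on a cited result.

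Section~\ref{sec2} states the problem, and Section~\ref{sec3} proves the main estimate and the convergence theorem. Section~\ref{sec4} treats relative degree one and recovers the SET. Examples and conclusions follow in Sections~\ref{sec5} and~\ref{sec6}.

{\it Notations:} We write $\Z_N=\{0,\ldots,N\}$ with $N\geq1$, and $\Z_+=\{0,1,\ldots\}$. The symbol $\|\cdot\|$ means the Euclidean norm of a vector or the spectral norm of a matrix, and $\rho(\cdot)$ is the spectral radius. Measuring the uncertainties and signals in other norms only changes constants. Omitted arguments are always $k$ or $(l,k)$.

\section{Problem Formulation}\label{sec2}

For time $k\in\Z_N$ and iteration $l\in\Z_+$, the plant is
\begin{equation}\label{plant}
\left\{\begin{aligned}
x_l(k+1)&=A_l(k)x_l(k)+B_l(k)u_l(k)+w_l(k)\\
y_l(k)&=C_l(k)x_l(k)+D_l(k)u_l(k)+v_l(k)
\end{aligned}\right.
\end{equation}
with state $x_l(k)\in\R^n$, input $u_l(k)\in\R^m$ and output $y_l(k)\in\R^p$. Given references $r_l(k)$, put $e_l(k)=r_l(k)-y_l(k)$. Starting from an arbitrary $u_0$, the input is updated by
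\begin{equation}\label{law}
u_{l+1}(k)=u_l(k)+\Xi(k)e_l(k)
\end{equation}
where $\Xi(k)\in\R^{m\times p}$. We set $\xi=\max_k\|\Xi(k)\|$.

\begin{enumerate}
\item[(A1)] {\it Bounded Uncertainties}: For each $G\in\{A,B,C,D,w,v,r\}$ and all $l,k$,
\[
\begin{aligned}
G_l(k)&=G(k)+\delta_G(l,k),&\|\delta_G(l,k)\|&\leq\ob_G\\
x_l(0)&=x_0+\delta_{x_0}(l),&\|\delta_{x_0}(l)\|&\leq\ob_{x_0}
\end{aligned}
\]
where $G(k)$ and $x_0$ are nominal data and the eight bounds are finite.
\end{enumerate}
Thus $\|G_l(k)\|\leq\beta_G\triangleq\ob_G+\max_k\|G(k)\|$.

{\it Tracking objective:} The signals $x_l,u_l,y_l,e_l$ should be bounded uniformly in $l$ and $k$, and
\begin{equation}\label{goal}
\limsup_{l\to\infty}\max_{1\leq k\leq N}\|e_l(k)\|\leq\varepsilon
\end{equation}
should hold with an $\varepsilon$ that is continuous in the bounds of (A1) and is zero when they are all zero.

\section{Accumulated-Error Convergence Analysis of ILC}\label{sec3}

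\subsection{An Accumulated-Error Approach}

We work under the uniform contraction condition
\begin{equation}\label{con}
\|I-D(k)\Xi(k)\|\leq q,\quad\|I-D_l(k)\Xi(k)\|\leq q
\end{equation}
for some $q<1$ and all $l,k$. It makes $D(k)\Xi(k)$ nonsingular. We can therefore start from $x_d(0)=x_0$ and define, successively for $k=0,\ldots,N$,
\begin{equation}\label{nom}
\begin{aligned}
a(k)&=(D\Xi)^{-1}(r-Cx_d-Du_0-v)\\
u_d(k)&=u_0+\Xi a\\
x_d(k+1)&=Ax_d+Bu_d+w.
\end{aligned}
\end{equation}
These vectors do not depend on the uncertainties, and they give exact nominal tracking:
\begin{equation}\label{exact}
r=Cx_d+Du_d+v.
\end{equation}
With maxima taken over $\Z_N$, let $\alpha=\max_k\|a(k)\|$ and
\[
\begin{aligned}
\eta={}&(\ob_A+\ob_C)\max_k\|x_d(k)\|+\ob_w+\ob_v\\
&+(\ob_B+\ob_D)\max_k\|u_d(k)\|+\ob_r+\ob_{x_0}.
\end{aligned}
\]

\begin{thm}\label{thm1}
Let (\ref{plant}) and (\ref{law}) satisfy (A1) and (\ref{con}). Fix any $\theta\in(q,1)$ and put
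\[
c=\frac{1+\beta_C}{\theta-q},\quad
\mu=1+\beta_A+c\xi\beta_B,\quad
s_l=\eta+\alpha\theta^l.
\]
Then, for all $l\in\Z_+$ and $k\in\Z_N$,
\begin{equation}\label{est}
\begin{aligned}
\|x_l(k)-x_d(k)\|&\leq\mu^ks_l\\
\|u_l(k)-u_d(k)\|&\leq c\xi\mu^ks_l\\
\|e_l(k)\|&\leq2c\mu^ks_l.
\end{aligned}
\end{equation}
The first bound also holds for $k=N+1$.
\end{thm}

\begin{IEEEproof}
Define $\tilde x_l=x_l-x_d$ and $z_l=\sum_{j=0}^{l-1}e_j-a$. Summing (\ref{law}) gives
\begin{equation}\label{key}
u_l-u_d=\Xi z_l,\qquad e_l=z_{l+1}-z_l.
\end{equation}
Substituting $x_l=x_d+\tilde x_l$ and (\ref{key}) into (\ref{plant}), and using (\ref{nom}) and (\ref{exact}), we get
\begin{equation}\label{rec}
\begin{aligned}
\tilde x_l(k+1)&=A_l\tilde x_l+B_l\Xi z_l+\phi_l\\
z_{l+1}(k)&=(I-D_l\Xi)z_l-C_l\tilde x_l+\psi_l
\end{aligned}
\end{equation}
where the two forcing terms
\[
\begin{aligned}
\phi_l&=\delta_Ax_d+\delta_Bu_d+\delta_w\\
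\psi_l&=\delta_r-\delta_Cx_d-\delta_Du_d-\delta_v
\end{aligned}
\]
have norm at most $\eta\leq\mu^ks_l$. We claim that
\begin{equation}\label{claim}
\|\tilde x_l(k)\|\leq\mu^ks_l,\qquad\|z_l(k)\|\leq c\mu^ks_l.
\end{equation}
The first inequality holds when $k=0$, since $\ob_{x_0}\leq\eta$. The second holds when $l=0$, since $z_0=-a$ and $c,\mu\geq1$. If both hold at $(l,k)$, then (\ref{rec}) yields
\[
\begin{aligned}
\|\tilde x_l(k+1)\|&\leq(\beta_A+c\xi\beta_B+1)\mu^ks_l=\mu^{k+1}s_l\\
\|z_{l+1}(k)\|&\leq(qc+\beta_C+1)\mu^ks_l=c\mu^k\theta s_l.
\end{aligned}
\]
As $\theta s_l\leq s_{l+1}$, induction on $k+l$ proves (\ref{claim}). Now (\ref{est}) follows from (\ref{key}) and $s_{l+1}\leq s_l$.
\end{IEEEproof}

\begin{rem}\label{rem1}
When consecutive trials are subtracted, as in \cite[Eqs.~(26) and (27)]{mz:19}, the model uncertainties multiply the actual signals $x_{l+1}$ and $u_{l+1}$. These must first be bounded by a separate argument. In $\phi_l$ and $\psi_l$, the uncertainties multiply only the fixed vectors $x_d$ and $u_d$, which is why one argument suffices. The matrix $I-\Xi D_l$ never occurs.
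\end{rem}

\subsection{Robust ILC Convergence}

It remains to connect (\ref{con}) with the hypotheses of \cite{mz:19}. There the feedthrough uncertainty has the structure
\begin{equation}\label{str}
\delta_D(l,k)=E(k)\Sigma_l(k)F(k),\quad\|\Sigma_l(k)\|\leq1.
\end{equation}
For scalars $\kappa,\lambda>0$, consider the inequality
\begin{equation}\label{lmi}
L(k)\triangleq\begin{bmatrix}
-I&\star&\star&\star\\
I-D\Xi&-I&\star&\star\\
0&\kappa E^{\tp}&-\lambda I&\star\\
F\Xi&0&0&-\lambda I
\end{bmatrix}<0
\end{equation}
for all $k\in\Z_N$, where the stars make $L(k)$ symmetric. The LMI printed in \cite[Eq.~(18)]{mz:19} is the case $\kappa=1$. The corrected LMI is the case $\kappa=\lambda$, which is the usual multiplier for norm-bounded uncertainty (cf.\ \cite{p:87}). A standard computation handles both.

\begin{lem}\label{lem1}
If (\ref{lmi}) holds, then there is $q<1$ such that $\|I-(D+E\Sigma F)\Xi\|\leq q$ for all $k\in\Z_N$ and all $\Sigma$ with $\|\Sigma\|\leq\kappa/\lambda$.
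\end{lem}

\begin{IEEEproof}
Choose $q\in(0,1)$ with $L(k)\leq-(1-q)I$ for all $k$. For unit vectors $g,h\in\R^p$, evaluate this inequality at the vector with blocks $g$, $h$, $\kappa E^{\tp}h/\lambda$ and $F\Xi g/\lambda$. Its squared length is at least $2$, so
\[
h^{\tp}(I-D\Xi)g+\frac{\kappa^2\|E^{\tp}h\|^2+\|F\Xi g\|^2}{2\lambda}\leq q.
\]
The fraction is at least $(\kappa/\lambda)\|E^{\tp}h\|\|F\Xi g\|$, and hence at least $-h^{\tp}E\Sigma F\Xi g$. Maximizing over $g$ and $h$ finishes the proof.
\end{IEEEproof}

In particular, (\ref{lmi}) always implies that
\[
q_0\triangleq\max_k\|I-D(k)\Xi(k)\|<1.
\]

\begin{thm}\label{thm2}
Let (\ref{plant}) and (\ref{law}) satisfy (A1) and (\ref{str}). Assume one of the following:
\begin{enumerate}
\item[(a)] $\|I-(D+E\Sigma F)\Xi\|<1$ for all $k\in\Z_N$ and all $\|\Sigma\|\leq1$;
\item[(b)] (\ref{lmi}) holds with $\kappa\geq\lambda$, which includes the corrected LMI with any $\lambda>0$ and the printed LMI with $\lambda\leq1$;
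\item[(c)] the printed LMI holds with some $\lambda>0$, and $\xi\ob_D<1-q_0$.
\end{enumerate}
Then, for every initial input $u_0$,
\begin{enumerate}
\item $x_l(k)$, $u_l(k)$ and $y_l(k)$ are bounded uniformly in $l\in\Z_+$ and $k\in\Z_N$;
\item $e_l(k)$ is uniformly bounded, and (\ref{goal}) holds, even with $k=0$ included, for an $\varepsilon$ that is continuous in the eight bounds of (A1) and is zero when they are all zero.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Condition (\ref{con}) holds in case (a) by compactness of $\{\Sigma:\|\Sigma\|\leq1\}$, and in case (b) by Lemma~\ref{lem1}. In both cases $q$ is independent of the bounds in (A1). In case (c), it holds with $q=q_0+\xi\ob_D$.

Apply Theorem~\ref{thm1} with $\theta=(1+q)/2$. Since $s_l\leq\eta+\alpha$, (\ref{est}) bounds $x_l$, $u_l$ and $e_l$, and hence also $y_l=r_l-e_l$. Since $s_l\to\eta$, it gives (\ref{goal}) with
\[
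\varepsilon=2c\mu^N\eta.
\]
The factors $c$ and $\mu$ are continuous in the eight bounds, and $\eta$ is linear in them.
\end{IEEEproof}

\begin{rem}\label{rem2}
Statements 1) and 2) are the whole conclusion of \cite[Theorem 2]{mz:19}. Hypothesis (a) is the property that the LMI is meant to certify there, so any repair of the LMI that serves this purpose is covered. In all three cases, the uncertainties other than $\delta_D$ may be arbitrarily large. The constants are the same for all admissible realizations. They grow exponentially with $N$, and we do not claim that they are sharp.
\end{rem}

\section{Extension to ILC Systems with Relative Degree One}\label{sec4}

\subsection{Convergence Analysis by an Output Shift}

Suppose now that $B_l\equiv B$, $C_l\equiv C$ and $D_l\equiv0$ in (\ref{plant}), and replace (\ref{law}) with
\begin{equation}\label{law2}
u_{l+1}(k)=u_l(k)+\Gamma(k)e_l(k+1),\quad k\in\Z_{N-1}.
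\end{equation}
Write $M(k)=I-C(k+1)B(k)\Gamma(k)$. The next result is \cite[Theorem 4]{mz:19}, which needs no correction.

\begin{thm}\label{thm3}
For this system, assume (A1) and $\rho(M(k))<1$ for all $k\in\Z_{N-1}$. Then $x_l,y_l,e_l$ on $\Z_N$ and $u_l$ on $\Z_{N-1}$ are bounded uniformly in $l$. Moreover, (\ref{goal}) holds for an $\varepsilon$ that is continuous in $\ob_A,\ob_w,\ob_v,\ob_r,\ob_{x_0}$ and is zero when they are all zero.
\end{thm}

\begin{IEEEproof}
For each $k$, let $P=\sum_{j\geq0}(M^{\tp})^jM^j$ and $T=P^{1/2}$. From $M^{\tp}PM=P-I$ we get $\|TMT^{-1}\|<1$. On the horizon $\Z_{N-1}$, take $T(k)y_l(k+1)$ as the output and $T(k)r_l(k+1)$ as the reference. This gives a plant of the form (\ref{plant}) with the same state equation and with
\[
\begin{aligned}
\hat C_l&=TC(k+1)A_l,\qquad\hat D_l=\hat D=TC(k+1)B\\
\hat v_l&=TC(k+1)w_l+Tv_l(k+1).
\end{aligned}
\]
It satisfies (A1) with bounds linear in the original ones. Its error is $\hat e_l(k)=T(k)e_l(k+1)$, so (\ref{law2}) is (\ref{law}) with $\hat\Xi=\Gamma T^{-1}$. Since $I-\hat D\hat\Xi=TMT^{-1}$, condition (\ref{con}) holds.

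Theorem~\ref{thm1} now bounds $u_l$ on $\Z_{N-1}$ and $x_l$ on $\Z_N$. The original output equation then bounds $y_l$ and $e_l$ on $\Z_N$. The last line of (\ref{est}), multiplied by $\max_k\|T^{-1}(k)\|$, gives (\ref{goal}) with an $\varepsilon$ of the required kind.
\end{IEEEproof}

\subsection{Discussions on the Learned Input}

If there are no nonrepetitive uncertainties, then $\eta=0$. Under the hypotheses of Theorem~\ref{thm1} or Theorem~\ref{thm3}, the errors at times $1,\ldots,N$ then tend to zero geometrically, and $u_l$ tends to $u_d$. Thus (\ref{nom}), applied to the shifted plant in the second case, computes the learned input from $u_0$.

Although we have not needed the SET of \cite[Theorem 1]{mz:19}, it follows from the same observation about the range of $\Xi$. Consider (\ref{plant}) and (\ref{law}) with $D\Xi$ nonsingular, and put $H=\Xi(D\Xi)^{-1}$ and $\Pi=I-HD$. Since $\Pi\Xi=0$, we have $\Pi u_l=\Pi u_0$ for all $l$. Hence $u^\ast_{1,l}=Du_l\in\R^p$ satisfies
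\[
u_l=Hu^\ast_{1,l}+\Pi u_0,\qquad u^\ast_{1,l+1}=u^\ast_{1,l}+D\Xi e_l.
\]
Substitution into (\ref{plant}) gives a square plant with input matrix $B_lH$, feedthrough $D_lH=I+\delta_DH$, and disturbances $w_l+B_l\Pi u_0$ and $v_l+D_l\Pi u_0$. The transformation matrix of \cite{mz:19} is $D$ stacked on the last $m-p$ rows of $\Pi$. It is nonsingular when the first $p$ columns of $D$ are independent, as is assumed there. Indeed, a vector $u$ in its kernel has $Du=0$, so $\Pi u=u$. The last $m-p$ entries of $u$ therefore vanish, and $Du=0$ forces $u=0$.

\section{Illustrative Examples}\label{sec5}

The first example shows that the printed LMI needs correction. The second shows that the corresponding simulation of \cite{mz:19} is nevertheless covered by Theorem~\ref{thm1}.

{\it Example 1:} Take $n=m=p=1$ and, for all $k$,
\[
\begin{gathered}
A=B=C=w=v=x_0=u_0=0\\
D=r=1,\qquad\Xi=1.9.
\end{gathered}
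\]
Let the only uncertainty be (\ref{str}) with $E=0.1$, $F=1$ and $\Sigma_l\equiv1$, so that (A1) holds. For $\kappa=1$ and $\lambda=100$, the Schur complement of the last two diagonal entries of $L(k)$ is
\[
\begin{bmatrix}-0.9639&-0.9\\-0.9&-0.9999\end{bmatrix}<0.
\]
All printed hypotheses of \cite[Theorem 2]{mz:19} are therefore satisfied. However, $D_l=1.1$, and
\[
e_l(k)=(1-1.1\times1.9)^l=(-1.09)^l.
\]
The error, the output and the input are all unbounded. The cause is that, for $\kappa=1$, both terms of the Schur complement involving $E$ or $F$ tend to zero as $\lambda\to\infty$. The printed LMI is thus feasible exactly when $q_0<1$, whatever the size of the uncertainty.

{\it Example 2:} In \cite[Example 1]{mz:19}, $m=3$ and $p=2$. The product $D(k)\Xi(k)$ is upper triangular. Its diagonal entries lie in $[0.15,0.385]$ and $[0.225,0.625]$, and its off-diagonal entry has modulus at most $0.035$. Hence $q_0\leq0.885$. The entries of $\delta_D$ have modulus at most $0.0002$, and Frobenius norms give $\|\delta_D\|<0.0005$ and $\xi<0.5$. Condition (\ref{con}) therefore holds with $q=0.886$.

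\section{Conclusions}\label{sec6}

For finite-horizon linear ILC with bounded nonrepetitive uncertainties and the uniform contraction (\ref{con}), the shifted accumulated error controls both the input deviation and the tracking error. A single induction then gives boundedness, robust tracking and a geometric rate, for square and nonsquare plants alike. This proves the main theorem of Meng and Zhang once its LMI is corrected, and their theorem for relative degree one as stated.

\end{document}
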